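\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{indentfirst,enumerate,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\ksd}{KSD}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\Lh}{\widehat{\mathcal{L}}_P}
\newcommand{\HP}{\mathcal{H}_P}
\newcommand{\Hh}{\widehat{\mathcal{H}}_P}
\newcommand{\VP}{\mathscr{H}_P}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

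\title{Short Proofs for the Characterization Scope of Stein's Method on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Vemuri showed that the weighted Laplacian of a probability measure $P$ on a Riemannian $n$-manifold characterizes $P$ and convergence to $P$, first among square-integrable densities and then, under further regularity, among all distributions. We give short proofs of both statements. The first follows from a single test function and a positivity argument. On a compact manifold, with or without boundary, the second follows from the chain rule applied to an explicit radial function. That proof solves no equation and uses no Sobolev space or elliptic theory, and it needs a $C^1$ density in place of a $C^{\lfloor n/2\rfloor+3}$ one. On other manifolds we use only the Riesz representation theorem and textbook regularity. We also show by example that a hypothesis left implicit in the original noncompact statement cannot be dropped.
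\end{abstract}

\section{Introduction}

Stein's method \cite{stein} compares a distribution with a target $P$ through an operator whose values have mean zero under $P$. The operator can often be written down without the normalizing constant of $P$. This is valuable on Riemannian manifolds, where the constant is seldom known. The comparison is informative only if vanishing means single out $P$, and Qu and Vemuri \cite{QV} established this property for a wide range of manifolds and targets. The purpose of this paper is to prove their characterization results more simply.

\subsection{Context}

Let $M$ be a connected Riemannian manifold with volume measure $v$, and let $dP\propto e^{-\phi}dv$. Write $Q(f)=\int f\,dQ$.

\begin{definition}[Stein pair]
An operator $\mathcal{A}$ and a class of functions $\mathcal{H}$ form a \emph{Stein pair} for $P$ if $P(\mathcal{A}f)=0$ for every $f\in\mathcal{H}$.
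\end{definition}

One asks for which $Q$ the equations $Q(\mathcal{A}f)=0$ force $Q=P$, and for which sequences the limits $Q_j(\mathcal{A}f)\to0$ force weak convergence to $P$. The answer is called the \emph{characterization scope} of the pair in \cite{QV}. The operator studied there is
$$\LP f=e^{\phi}\Div(e^{-\phi}\nabla f)=\Delta f-g(\nabla\phi,\nabla f).$$
The main result has two parts. Theorem 3.2 of \cite{QV} treats the Friedrichs extension of $\LP$ and distributions with densities. Theorem 3.6 of \cite{QV} treats classical test functions and arbitrary distributions. We prove all three cases of each.

\subsection{Prior Works on Stein Characterizations for Riemannian Manifolds}

Barp et al.\ \cite{barp} combined $\LP$ with Sobolev reproducing kernels on compact manifolds, for densities of class $C^{s+1}$ with $s>n/2$. Le et al.\ \cite{le} and Thompson \cite{thompson} solved the Stein equation $\LP f=h-P(h)$ by diffusion methods under a positive Bakry--\'Emery curvature bound. A semigroup treatment for smooth densities on closed manifolds appears in \cite[\S16]{sakthi}. Qu and Vemuri \cite{QV} combined the Friedrichs extension theorem with a Baire category argument, a surjectivity criterion, elliptic regularity, Gaffney's Stokes theorem \cite{gaffney} and an extension lemma for boundary data. Their later work on first-order operators again assumes a $C^{s+1}$ density, $s>n/2$, to detect weak convergence of arbitrary distributions \cite[Theorem 3.4]{QV2}.

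A measure annihilating the image of $\LP$ solves a stationary Fokker--Planck equation. The potential theory of such adjoint equations was studied by Sj\"ogren \cite{sjogren}. Interior Harnack inequalities, for much rougher leading coefficients than ours, are proved in \cite{mamedov,BS,DKL}, and uniqueness results based on regularity and recurrence are surveyed in \cite{hlee}. Our Lemma \ref{Minor} is a lower bound of this known type. We prove it directly, up to the boundary, without using that theory.

Several of our devices are classical. The radial function is a regularized Levi parametrix, corrected in the manner of a Hopf barrier. Its reflection is the method of images, used in a similar way by Gr\"uter and Jost \cite{GJ} for varifolds. Subtracting the largest multiple of a positive solution is the uniqueness argument of Perron--Frobenius theory. The resolvent in \S\ref{PrfCC} is the one underlying Friedrichs' construction, and the series there is the one used to show that positive functionals on Banach lattices are bounded. The cutoff estimates follow the pattern of \cite{gaffney,strichartz}.

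\subsection{Our work}

The simplifications are the following.
\begin{itemize}
\item {\bf No operator theory for the extended pair:} One test function, given by the Riesz theorem, distinguishes a square-integrable density from $P$. Self-adjointness, closed operators and Baire's theorem are not needed.

\item {\bf No Stein equation on compact manifolds:} An explicit test function shows that every nonzero measure satisfying the Stein identities dominates a multiple of $P$, and uniqueness follows by subtraction. This removes the Friedrichs extension, the Poincar\'e inequality, interior and Neumann regularity, the Sobolev embedding and the boundary extension lemma. It also lowers the smoothness required of the density to $C^1$ in every dimension.

\item {\bf A direct solution on other manifolds:} Here we keep the plan of \cite{QV}, which is to solve the Stein equation weakly and apply textbook regularity. One use of the Riesz theorem replaces the extension and its surjectivity criterion, and a cutoff estimate replaces Gaffney's theorem.
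\end{itemize}

One qualification is necessary. Read literally, the noncompact cases of \cite[Theorem 3.6]{QV} are false (Example \ref{Counter}). Their proof tacitly assumes that the extension acts as the differential operator $\LP$. Our theorem covers every instance in which this assumption holds, and hence all the applications in \cite{QV}.

Notation and quoted facts are collected in \S\ref{Background}. The theorems and examples are in \S\ref{Main}, and \S\ref{Conc} concludes. The proofs are in Appendix \ref{Proofs}.

\section{Desiderata: Geometry, Measures and Sobolev Spaces}\label{Background}

\subsection{Riemannian Geometry}

Throughout, $(M,g)$ is smooth and connected, of dimension $n\geq1$, with possibly empty boundary. Its interior is $M^\circ$ and its outward unit normal is $\vec n$. Near a boundary point there are \emph{boundary normal coordinates}, in which $M=\{x^n\geq0\}$ and $g_{in}=\delta_{in}$ \cite[Chapter 6]{lee}. If $M$ is complete without boundary, we fix $o\in M$ and put
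\begin{equation}\label{cutoff}
\chi_j=\max\{0,\,1-d(o,\cdot)/j\}.
\end{equation}
These Lipschitz functions have compact support, increase to $1$ and satisfy $|\nabla\chi_j|\leq1/j$.

\subsection{Measure Theory}

Measures are nonnegative and Borel. The target $P$ is a probability measure with density proportional to $e^{-\phi}>0$, where $e^{-\phi}\in H^1_{\loc}(M)$. We write $P(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, for both functions and vector fields. The mean-zero subspace is $L^2_0(P)$, and $\R$ also denotes the constant functions. The notation $Q_j\xrightarrow{w.}P$ means that $Q_j(h)\to P(h)$ for all $h\in C_b(M)$. It suffices to test bounded smooth $h$, which are uniformly dense in $C_b(M)$ by a partition of unity.

\subsection{Weighted Sobolev Spaces}

The space $H^k(P)$ is the completion of the smooth functions for which the norm $(\sum_{i\leq k}\|\nabla^if\|^2)^{1/2}$ is finite. We quote the following textbook facts, on which \cite{QV} also relies. They enter only in cases (C1) and (C2) of Theorem \ref{SCC}.

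\begin{theorem*}[Regularity and embedding]
Let $\Omega\subset\R^n$ be a bounded smooth domain. Let $A$ be a uniformly elliptic second-order operator with coefficients in $C^\infty(\overline\Omega)$. If $u\in H^1_0(\Omega)$ and $Au\in H^i(\Omega)$ for an integer $i\geq0$, then $u\in H^{i+2}(\Omega)$. Moreover, $H^N(\Omega)\subset C^{N-\lfloor n/2\rfloor-1}(\overline\Omega)$ for integers $N>n/2$.
\end{theorem*}
\begin{proof}
These are \cite[\S6.3.2, Theorem 5]{evans} and \cite[\S5.6.3, Theorem 6]{evans}.
\end{proof}

\section{Main Results}\label{Main}

\subsection{Stein Pair Extension}

We take from \cite{QV} only the definition of the extended pair.

\begin{definition}[Extendable]
Let $\HP\subset H^2(P)$ be a linear space that is dense in $L^2(P)$. Call $\LP$ \emph{extendable} on $\HP$ if it maps $\HP$ into $L^2(P)$ and $P(\LP f,h)=-P(\nabla f,\nabla h)$ for $f,h\in\HP$.
\end{definition}

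Let $\VP$ be the closure of $\HP$ in $H^1(P)$. It embeds injectively in $L^2(P)$, because $\langle f,h\rangle_{H^1(P)}=P(f,h-\LP h)$ for $f\in\VP$ and $h\in\HP$. The class $\Hh$ consists of those $f\in\VP$ for which some element $\Lh f\in L^2(P)$, necessarily unique, satisfies
\begin{equation}\label{def}
P(\Lh f,\psi)=-P(\nabla f,\nabla\psi),\qquad\forall\psi\in\VP .
\end{equation}
This restates equations (2) and (3) of \cite{QV}. If $\Lh1=0$, the symmetry of \eqref{def} gives $P(\Lh f)=P(f,\Lh1)=0$, so $(\Lh,\Hh)$ is a Stein pair.

\subsection{Characterization Scope of the Extended Stein Pair}

Statements about limits disregard finitely many terms. In particular, as in \cite{QV}, the assertion $Q_j(h)\to0$ requires $h$ to be $Q_j$-integrable only for $j$ beyond an index that may depend on $h$.

\begin{theorem}[{\cite[Theorem 3.2]{QV}}]\label{CC}
Let $\LP$ be extendable on $\HP$, with $\ker\Lh=\R$. Let $Q$ and $Q_j$ be probability measures with densities $\rho$ and $\rho_j$ with respect to $P$.
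\begin{enumerate}[(C1)]
\item If $\rho\in L^2(P)$, then $Q=P$ if and only if $Q(\Lh f)=0$ for all $f\in\Hh$.
\item If $\sup_j\|\rho_j\|<\infty$, then
$$\rho_j\to1\text{ weakly in }L^2(P)\iff Q_j(\Lh f)\to0,\ \forall f\in\Hh .$$
\item If $\im\Lh=L^2_0(P)$, the same equivalence holds with no assumption on $\|\rho_j\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{PrfCC}.
\end{proof}

\subsubsection{Weighted Poincar\'e Inequality and Arbitrary Distributions}

The \emph{weighted Poincar\'e inequality} (WPI) holds on a class of functions if there is a constant $C$ with $\|f-P(f)\|\leq C\|\nabla f\|$ for every $f$ in the class.

\begin{theorem}[{cf.\ \cite[Theorem 3.6]{QV}}]\label{SCC}
Let $k\geq0$, and let $Q_j$ be arbitrary probability measures on $M$. Then
$$Q_j\xrightarrow{w.}P\iff Q_j(\LP f)\to0,\ \forall f\in\mathcal{D}^k,$$
in each of the following cases.
\begin{enumerate}[(C1)]
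\item $M$ is arbitrary, $e^{-\phi}\in C^{\lfloor n/2\rfloor+k+3}(M)$, the WPI holds on $C_c^\infty(M^\circ)$, and
$$\mathcal{D}^k=\{f\in C^{k+2}(M)\cap L^2(P):\ \LP f\in C_b(M),\ P(\LP f)=0\}.$$
\item $M$ is complete without boundary, $P$ is as in (C1), and
$$\mathcal{D}^k=\{f\in C^{k+2}(M)\cap L^2(P):\ \LP f\in C_b(M)\}.$$
\item $M$ is compact, $e^{-\phi}\in C^1(M)$, and
$$\mathcal{D}^k=\{f\in C^{k+2}(M):\ g(\vec n,\nabla f)=0\text{ on }\partial M\}.$$
Here $\partial M=\emptyset$ and $k=\infty$ are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{PrfSCC}.
\end{proof}

\begin{remark}
In all three cases, \cite{QV} assumes the smoothness in (C1), together with the WPI on some extendable class $\HP$ for which $\ker\Lh=\R$. Our (C3) is therefore stronger than the original.

For (C1) and (C2), the argument in \cite{QV} treats $\Lh f$ as the distribution $\LP f$ on $M^\circ$. This is valid for all $f\in\Hh$ exactly when
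\begin{equation}\label{local}
C_c^\infty(M^\circ)\subset\VP .
\end{equation}
Sufficiency is clear from \eqref{def}. Conversely, if $P(\Lh f,\psi)=P(f,\LP\psi)$ for all $f\in\Hh$, then $\psi\in\Hh$, since the Friedrichs extension is self-adjoint. Under \eqref{local} the WPI passes by continuity from $\HP$ to $C_c^\infty(M^\circ)$, which is all that we assume. Every class to which \cite{QV} applies the theorem satisfies \eqref{local}. The next example shows that the conclusion can fail without it.
\end{remark}

\begin{example}\label{Counter}
Take $M=\R$, $e^{-\phi}=(1+x^2)^{-1}$ and $\HP=\R\oplus C_c^\infty(\R\setminus\mathbb{Z})$. Then $\LP$ is extendable. Also $\ker\Lh=\R$, since $\Lh f=0$ gives $f'=0$ by \eqref{def}. If $f$ vanishes on $\mathbb{Z}$, then $\int_I f^2dx\leq\int_I(f')^2dx$ on each $I=[i,i+1]$. Since $|\phi'|\leq1$, it follows that $\|f\|^2\leq e\|f'\|^2$. Thus the WPI holds on $\HP$, and all the stated hypotheses of \cite[Theorem 3.6]{QV} are met.

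Fix a probability density $q\in C_c^\infty(1,2)$, and let $Q_j$ have Lebesgue density $q_j(x)=j^{-1}q(x/j)$. On $[j,2j]$ we have $\phi'=O(j^{-1})$ and $\phi''=O(j^{-2})$. For every $f\in C^2(\R)\cap L^2(P)$, integration by parts and the Cauchy--Schwarz inequality give
$$|Q_j(\LP f)|=\Big|\int f\,\big(q_j''+(\phi'q_j)'\big)\,dx\Big|\leq Cj^{-3}\int_j^{2j}|f|\,dx\leq C'j^{-3/2}\|f\|\to0 .$$
Yet $Q_j$ escapes to infinity.
\end{example}

\subsubsection{Kernel, Surjectivity and Essential Self-adjointness}

Theorems 3.1, 3.5 and 3.4 of \cite{QV} supply criteria for applying Theorem \ref{CC}. Our proofs of the two theorems above do not use them. We include them because they too have short proofs. In particular, the second does not need the spectral theorem.

\begin{proposition}\label{Criteria}
Let $\LP$ be extendable on $\HP$.
\begin{enumerate}
\item If $e^\phi\in L^1_{\loc}(M)$, then $\ker\Lh\subset\R$.
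\item If $\ker\Lh=\R$, the following are equivalent: {\rm(a)} $\im\Lh=L^2_0(P)$; {\rm(b)} the WPI holds on $\HP$; {\rm(c)} for some $C$, $\|f-P(f)\|\leq C\|\Lh f\|$ on $\Hh$.
\item If $M$ is complete without boundary and $e^{-\phi}$ is locally Lipschitz, then $\LP$ is essentially self-adjoint on $C_c^\infty(M)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{PrfCriteria}.
\end{proof}

\subsection{Applications}

\begin{example}[Kernel Stein Discrepancy]
Let $M$ be compact without boundary, let $\phi\in C^1(M)$ and let $s>n/2+2$. Put $\ksd(Q,P)=\sup\{|Q(\LP f)|:\|f\|_{H^s(M)}\leq1\}$. Then $\ksd(Q_j,P)\to0$ if and only if $Q_j\xrightarrow{w.}P$. The forward implication is Theorem \ref{SCC} (C3) with $k=\infty$. For the converse, the unit ball of $H^s(M)$ is precompact in $C^2(M)$. Its image under $\LP$ is thus precompact in $C(M)$, and weak convergence is uniform on such sets. For arbitrary $Q_j$, \cite[Example 3.5]{QV} assumes a $C^{s+2}$ density.
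\end{example}

\begin{example}[Intrinsic and Truncated Distributions]
Let $M$ be compact, possibly with boundary, and let $\phi$ be Lipschitz, for instance $\phi=d(\cdot,\mu)^2$. Fix any bounded Borel version of $\nabla\phi$. Lemma \ref{Minor} and the subtraction argument after it apply unchanged, since they use only the boundedness of $\nabla\phi$ and the divergence theorem. Hence $P$ is the only probability measure, singular measures included, that annihilates $\LP f$ for all smooth $f$ with vanishing normal derivative.
\end{example}

\section{Conclusion}\label{Conc}

The characterization theorems of \cite{QV} can be proved without the theory of unbounded operators. Among square-integrable densities, one resolvent identity suffices. On compact manifolds, positivity replaces the solution of the Stein equation and removes the dependence of the smoothness assumption on the dimension. On noncompact manifolds our proof still uses elliptic regularity, and the Poincar\'e inequality must be imposed on a class that is large enough.

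\appendix
\section{Proofs of Theorems}\label{Proofs}

The proofs of the two theorems are independent of each other.

\subsection{Proof of Theorem \ref{CC}}\label{PrfCC}

\begin{proof}
The forward implications hold because $\im\Lh\subset L^2_0(P)$. We prove the reverse ones.

\medskip
(C1) We show that any $\rho\in L^2(P)$ orthogonal to $\im\Lh$ is constant. The Riesz theorem gives $u\in\VP$ with $P(u,\psi)+P(\nabla u,\nabla\psi)=P(\rho,\psi)$ for all $\psi\in\VP$. By \eqref{def}, $u\in\Hh$ and $\rho=u-\Lh u$. Therefore
$$0=P(\rho,\Lh u)=-\|\nabla u\|^2-\|\Lh u\|^2 .$$
So $\Lh u=0$, and $\rho=u$ is constant. A constant probability density equals $1$.

\medskip
(C2) Every subsequence of $(\rho_j)$ has a further subsequence converging weakly in $L^2(P)$. Its limit has mean $1$ and is orthogonal to $\im\Lh$, so it equals $1$.

\medskip
(C3) By surjectivity, $Q_j(h)\to P(h)$ for every $h\in L^2(P)$. By (C2) it suffices to show that $\limsup_j\|\rho_j\|<\infty$. If not, choose $j_1<j_2<\cdots$ with $4^i<\|\rho_{j_i}\|\leq\infty$. Choose $N_i$ so large that $r_i=\min(\rho_{j_i},N_i)$ has $\|r_i\|\geq4^i$. The nonnegative function $h=\sum_i2^{-i}r_i/\|r_i\|$ belongs to $L^2(P)$, but
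$$Q_{j_i}(h)\geq2^{-i}P(\rho_{j_i}r_i)/\|r_i\|\geq2^{-i}\|r_i\|\geq2^i .$$
This contradicts $Q_j(h)\to P(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{SCC}}\label{PrfSCC}

\begin{proof}[Proof of (C1)]
The forward implication follows from the definition of $\mathcal{D}^k$. For the converse it suffices to write each bounded smooth $h$ with $P(h)=0$ as $\LP f$ with $f\in\mathcal{D}^k$.

Let $V$ be the closure of $C_c^\infty(M^\circ)$ in $H^1(P)$. The WPI extends to the closed subspace $V+\R$, so $(V+\R)/\R$ is a Hilbert space with norm $\|\nabla\psi\|$, on which $\psi\mapsto P(h,\psi)$ is well defined and bounded. The Riesz theorem gives a class, with a representative $f\in V$, such that $P(\nabla f,\nabla\psi)=-P(h,\psi)$ for all $\psi\in V$. Thus $\LP f=h$ weakly on $M^\circ$.

Let $\chi$ be a smooth cutoff supported near a point of $M$, and let $\Omega\subset M^\circ$ be a small smooth coordinate domain containing $M^\circ\cap\supp\chi$. At a boundary point, take a half-ball with its edge rounded. Then $\chi f\in H^1_0(\Omega)$ and
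$$\Delta(\chi f)=\chi h+g(\chi\nabla\phi+2\nabla\chi,\nabla f)+f\Delta\chi .$$
Put $N=\lfloor n/2\rfloor+k+3$. If $f\in H^i_{\loc}(M)$ with $1\leq i<N$, the right side lies in $H^{i-1}(\Omega)$, and the regularity theorem gives $f\in H^{i+1}_{\loc}(M)$. Hence $f\in H^N_{\loc}(M)\subset C^{k+2}(M)$, and $f\in\mathcal{D}^k$.
\end{proof}

\begin{proof}[Proof of (C2)]
We show that $P(\LP f)=0$ for every $f\in\mathcal{D}^k$, so that the class is the one in (C1). With $\chi_j$ from \eqref{cutoff}, put $a_j=\|\chi_j\nabla f\|$. Integration by parts gives
$$a_j^2=-P(\chi_j^2f,\LP f)-2P(f\nabla\chi_j,\chi_j\nabla f)\leq\|f\|\,\|\LP f\|+2\|f\|a_j/j .$$
So $(a_j)$ is bounded, and $|P(\chi_j^2\LP f)|=2|P(\nabla\chi_j,\chi_j\nabla f)|\leq2a_j/j\to0$. Dominated convergence gives $P(\LP f)=0$.
\end{proof}

For (C3), let $M$ be compact, and let $\mathcal{K}$ be the set of finite measures $Q$ such that $Q(\LP f)=0$ for all smooth $f$ with $g(\vec n,\nabla f)=0$ on $\partial M$.

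\begin{lemma}\label{Minor}
Every nonzero $Q\in\mathcal{K}$ satisfies $Q\geq\delta P$ for some $\delta>0$.
\end{lemma}

\begin{proof}
Fix $p\in M$. Let $W$ be a coordinate ball about $p$, or a half-ball in boundary normal coordinates if $p\in\partial M$, with closure inside a larger chart. For $y\in W$ put $|\xi|_y^2=g_{il}(y)\xi^i\xi^l$. In the boundary case let $\bar y$ be the reflection of $y$ in $\{x^n=0\}$. Since $g_{in}=\delta_{in}$,
\begin{equation}\label{reflect}
|x-\bar y|_y=|\bar x-y|_y\geq|x-y|_y,\qquad x,y\in W .
\end{equation}
In the interior case, omit everything involving $\bar y$.

\medskip
\emph{The test function.} For $z\in\{y,\bar y\}$ and $\varepsilon>0$, put $q(x)=\frac12|x-z|_y^2$ and $s=(2q+\varepsilon^2)^{1/2}$. On $W$ we have $\LP=g^{il}\partial_i\partial_l+b^i\partial_i$ with $b$ bounded, and $g^{il}(x)=g^{il}(y)+O(s)$ by \eqref{reflect}. Hence
$$\LP q=n+O(s),\qquad|\nabla q|^2=s^2-\varepsilon^2+O(s^3).$$
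All implied constants depend only on the chart, the metric and $\sup|\nabla\phi|$.

For $0<R<1$ let $m(t)=e^{-1/(R-t)}$ for $t<R$, and $m(t)=0$ for $t\geq R$. This function is smooth and nonincreasing, and $m+t|m'|\leq2R|m'|$ for $t\geq0$. Define
$$F_z(x)=\int_{s(x)}^\infty t^{1-n}m(t)\,dt .$$
It is smooth, and it vanishes where $s\geq R$. As a function of $q$, its first two derivatives are $-s^{-n}m$ and $s^{-n-2}(nm+s|m'|)$, with $m$ and $m'$ evaluated at $s$. The chain rule gives
\begin{align}
\LP F_z&=-s^{-n}m\,\big(n+O(s)\big)+s^{-n-2}(nm+s|m'|)\big(s^2-\varepsilon^2+O(s^3)\big)\notag\\
&=s^{1-n}|m'|\,\big(1+O(R)\big)-\varepsilon^2s^{-n-2}(nm+s|m'|).\label{chain}
\end{align}

Fix $R$ so small that the factor $1+O(R)$ is at least $\frac12$ and that $\{x\in W:|x-y|_y\leq R\}$ is compact for all $y$ in an open neighborhood $U\subset W$ of $p$. Shrink $U$ so that $|x-y|_y\leq R/4$ for $x,y\in U$. For $y\in U$ and $\varepsilon\leq R/4$, let $f=F_y+F_{\bar y}$, extended by zero to $M$. Then $f$ is smooth. In the boundary case its formula is even in $x^n$ by \eqref{reflect}, so its normal derivative vanishes. Thus $Q(\LP f)=0$.

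The first term of \eqref{chain} is nonnegative. For $z=y$ and $x\in U$ we have $s\leq R/2$, so it is bounded below by a positive constant. Using \eqref{reflect} in the second term, we obtain
\begin{equation}\label{barrier}
\LP f(x)\geq c\,1_U(x)-CK_\varepsilon(x-y)\quad\text{on }W,\qquad K_\varepsilon(\xi)=\frac{\varepsilon^2}{(|\xi|^2+\varepsilon^2)^{1+n/2}},
\end{equation}
with $c,C>0$ independent of $y$ and $\varepsilon$.

\medskip
\emph{The lower bound.} By scaling, $\kappa=\int_{\R^n}K_\varepsilon\,d\xi$ is finite and independent of $\varepsilon$. Let $E\subset U$ be compact, with Lebesgue measure $|E|$. Integrating \eqref{barrier} against $Q(dx)$ and then over $y\in E$ gives
$$c\,Q(U)\,|E|\leq C\int_W(K_\varepsilon*1_E)\,dQ .$$
The integrand is at most $\kappa$, and it tends to $0$ off $E$ as $\varepsilon\to0$. Hence $c\,Q(U)|E|\leq C\kappa\,Q(E)$. Since $P$ has a bounded Lebesgue density on $W$, inner regularity yields $c'>0$ such that
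$$Q\geq c'\,Q(U)\,P\quad\text{on Borel subsets of }U .$$
If $p\in\supp Q$, then $Q(U)>0$, and so $U\subset\supp Q$. The support is therefore nonempty, open and closed, and it equals $M$. Covering $M$ by finitely many such sets $U$ proves the lemma.
\end{proof}

\begin{proof}[Proof of (C3)]
For $f\in\mathcal{D}^k$ the function $\LP f$ is continuous, and $P(\LP f)=0$ by the divergence theorem. This proves the forward implication and shows that $P\in\mathcal{K}$.

Let $Q\in\mathcal{K}$ be a probability measure, and let $t\in[0,1]$ be the largest number with $Q\geq tP$. Then $Q-tP\in\mathcal{K}$. If this measure were nonzero, Lemma \ref{Minor} would contradict the maximality of $t$. So $Q=tP$, and comparing masses gives $Q=P$.

Now suppose that $Q_j(\LP f)\to0$ for all $f\in\mathcal{D}^k$. As $M$ is compact, every subsequence of $(Q_j)$ has a further subsequence converging weakly to a probability measure. That limit lies in $\mathcal{K}$, so it is $P$.
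\end{proof}

\subsection{Proof of Proposition \ref{Criteria}}\label{PrfCriteria}

\begin{proof}
(1) By the Cauchy--Schwarz inequality, convergence in $L^2(P)$ implies convergence in $L^1_{\loc}(M)$. So the gradient of $f\in\VP$ is its distributional gradient on the connected manifold $M^\circ$. If $\Lh f=0$, this gradient vanishes by \eqref{def}, and $f$ is constant.

\medskip
(2) Assume (a). For $f\in\HP$ with $\|\nabla f\|\leq1$ and $u\in\Hh$, \eqref{def} gives $|P(f-P(f),\Lh u)|\leq\|\nabla u\|$. These functions $f-P(f)$ thus form a weakly bounded subset of $L^2_0(P)$. It is bounded by the uniform boundedness principle, which gives (b).

Assume (b). The WPI extends to $\VP$. For $f\in\Hh$ we then have
$$\|f-P(f)\|^2\leq C^2\|\nabla f\|^2=-C^2P(\Lh f,f-P(f)),$$
and (c) follows from the Cauchy--Schwarz inequality.

Assume (c), and let $h\in L^2_0(P)$. By \S\ref{PrfCC}, only constants are orthogonal to $\im\Lh$. So there are $f_j\in\Hh$ with $P(f_j)=0$ and $\Lh f_j\to h$. They are Cauchy in $L^2(P)$ by (c), and then in $\VP$ by \eqref{def}. Passing to the limit in \eqref{def} gives $h\in\im\Lh$.

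\medskip
(3) We use two textbook facts. A densely defined nonpositive symmetric operator $A$ is essentially self-adjoint if $1-A$ has dense range \cite[Theorem X.26]{RS}. A distribution whose Laplacian lies in $H^{-1}_{\loc}$ belongs to $H^1_{\loc}$ \cite[Theorem 6.33]{folland}.

Let $u\in L^2(P)$ be orthogonal to $(1-\LP)C_c^\infty(M)$, and put $w=e^{-\phi}$. Then $\Delta(wu)=wu+\Div(u\nabla w)\in H^{-1}_{\loc}$. So $wu$, and hence $u$, lies in $H^1_{\loc}$. It follows that $P(u,\psi)+P(\nabla u,\nabla\psi)=0$ for all compactly supported $\psi\in H^1$. Taking $\psi=\chi_j^2u$ gives
$$\|\chi_ju\|^2+\|\chi_j\nabla u\|^2=-2P(u\nabla\chi_j,\chi_j\nabla u)\leq\|\chi_j\nabla u\|^2+j^{-2}\|u\|^2 .$$
Letting $j\to\infty$ shows that $u=0$.
\end{proof}

\end{document}
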